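\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\hat\imath}
\newcommand{\mi}[1]{\mathbf{#1}}
\newcommand{\A}{\hat A_{\mathbf n}}
\newcommand{\B}{\hat B_{\mathbf n}}
\newcommand{\Pn}{P_{\mathbf n}}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact outlier asymptotics for the $\tau$ preconditioned nonlocal Helmholtz equation with a complex, moderately singular wave number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $n^2\times n^2$ finite difference matrices of a Helmholtz equation on the square, with a fractional Laplacian of order $\alpha\in(1,2)$ and a complex wave number $\mu$. For bounded $\mu$, the natural $\tau$ preconditioner is known to leave $o(n^2)$ eigenvalues at distance at least $\epsilon$ from $1$. We prove that their number is $\Lambda_\alpha(\epsilon)n+o(n)$, and we find their limit distribution in terms of explicit Hankel matrices. The result extends to unbounded $\mu$ under a logarithmic summability condition, and to bounded complex shifts of the preconditioner whose inverses grow subexponentially. Under much weaker growth conditions we prove eigenvalue clustering for unbounded complex $\mu$, a case left open by Adriani et al. A counterexample with a nearly singular shifted preconditioner shows that their hypotheses alone do not imply it.
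\end{abstract}

\section{Introduction}

This work concerns the nonlocal Helmholtz problem
\begin{equation}\label{pde}
\begin{cases}
(-\Delta)^{\alpha/2}u+\mu u=v & \text{in }\Omega=[0,1]^2,\qquad\alpha\in(1,2),\\
u=0 & \text{in }\Omega^c,
\end{cases}
\end{equation}
where $\mu:\Omega\to\mathbb C$ may be unbounded. With step $h=1/(n+1)$, the fractional centered differences of Hao, Zhang, and Du \cite{HZD} give the scaled matrix
\[
\A=\B+h^\alpha\diag_{\mi j\in\{1,\dots,n\}^2}\mu(\mi jh),
\]
in which $\B$ is two-level Toeplitz. Li, Chen, H.W. Sun, and T. Sun \cite{LCSS} proposed sine transform preconditioners for it. We consider
\[
\Pn=\tau(\B)+h^\alpha\bar\mu_nI,
\]
where the shift $\bar\mu_n$ is a complex number, typically zero or an average of $\mu$. The quantity of interest is the number of outliers
\[
q_n(\epsilon)=\#\{j:\ |\lambda_j(\Pn^{-1}\A)-1|\ge\epsilon\}.
\]

The closest earlier result is due to Adriani, Sormani, Tablino-Possio, Krause, and Serra-Capizzano \cite[Theorems 6 and 7]{source}. Using generalized locally Toeplitz (GLT) theory, they obtain $q_n(\epsilon)=o(n^2)$ for bounded $\mu$ and bounded nonnegative shifts. For unbounded $\mu$ with Riemann-integrable truncations and $h^\alpha\bar\mu_n=o(1)$, they show that the singular values cluster at $1$, and they leave the eigenvalues open when $\mu$ is complex. Distribution results for power singularities are studied in \cite{AST}.

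For related fractional problems, the available results give either spectral bounds independent of $n$ \cite{HLNS,NSV,QHCL} or weak clustering \cite{ASST}. In the other direction, Serra-Capizzano and Tyrtyshnikov \cite{ST} showed that matrix algebras cannot produce strong clusters for all multilevel Toeplitz sequences. We know of no earlier determination of the asymptotic number, or of the distribution, of the outliers for \eqref{pde}.

Our aim is to determine both. The wave number and the shift enter through
\begin{equation}\label{KR}
\Kn=\sum_{\mi j}\log\big(1+h^2|\mu(\mi jh)|^{2/\alpha}\big),\qquad
\Rn=(1+|\bar\mu_n|)^{2/\alpha}\log\big(2+(1+|\bar\mu_n|)h^\alpha\|\Pn^{-1}\|\big).
\end{equation}
Both are $O(1)$ for bounded $\mu$ and bounded nonnegative shifts. We prove the following.
\begin{itemize}
\item Whenever $\Pn$ is invertible and $0<\epsilon\le1$, we have $q_n(\epsilon)\le C\epsilon^{-2}(n+\Kn+\Rn)$. If $\Kn+\Rn=o(n)$, then
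\[
q_n(\epsilon)=\Lambda_\alpha(\epsilon)\,n+o(n),
\]
and the outliers have an explicit limit distribution that depends only on $\alpha$. The constant is positive exactly when $\epsilon<\sin(\pi\alpha/2)/(1+\sin(\pi\alpha/2))$. This is Theorem \ref{th:main}, our main result. The assumption $\Kn=o(n)$ cannot be weakened to $\Kn=O(n)$.
\item For a bounded shift with nonnegative real part, the eigenvalues cluster at $1$ for every complex $\mu$ in the class of \cite{source} such that either $\Kn=o(n^2\log n)$, or the samples of $\mu$ obey a one-sided polynomial bound. Theorem \ref{th:cluster} also allows more general shifts and a shrinking cluster radius.
\item The hypotheses of \cite[Theorem 7]{source} alone do not imply eigenvalue clustering. With a bounded real shift and a positive definite preconditioner, all eigenvalues but one can be placed near arbitrary points along a subsequence (Theorem \ref{th:counter}).
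\end{itemize}

Section \ref{sec:tools} collects the tools. Section \ref{sec:discr} analyzes the Toeplitz and diagonal parts of the discretization. Section \ref{sec:prec} contains the three theorems on preconditioning. Section \ref{sec:ex} gives examples and a comparison with published numerical data, and Section \ref{sec:end} lists what remains open.

\section{Spectral tools}\label{sec:tools}

The outliers form a vanishing fraction of the spectrum, so a GLT symbol does not detect them. After fixing the notation, we introduce a functional that counts them, a perturbation theorem that works at their scale, and the Hankel matrices that describe them.

\subsection{Notation and terminology}

\paragraph{Parameters.} We put $s=\alpha/2\in(\frac12,1)$, $p=2/\alpha\in(1,2)$ and $N=n^2$. Bold letters denote pairs of integers, with Euclidean norm $|\cdot|$ and maximum norm $|\cdot|_\infty$. Positive constants $c,C$ may change from line to line and never depend on $n$. In the lemmas they depend only on $\alpha$.

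\paragraph{Matrices.} The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. Eigenvalues $\lambda_j$ are repeated according to algebraic multiplicity, and singular values $\sigma_j$ are nonincreasing. We write $\re A=(A+A^*)/2$. Inequalities between Hermitian matrices refer to quadratic forms.

\subsection{Distribution and clustering}

We write $\{A_n\}_n\sim_\lambda f$ if, for every $F\in C_c(\mathbb C)$, the average of $F$ over the eigenvalues of $A_n$ tends to the mean value of $F\circ f$. Thus $\{\Pn^{-1}\A\}_n\sim_\lambda1$ means that $q_n(\epsilon)=o(N)$ for all $\epsilon>0$, which is a \emph{weak} cluster at $1$. The cluster is \emph{strong} if $q_n(\epsilon)=O(1)$ for all $\epsilon>0$.

As in \cite{SBG}, we pass from singular values to eigenvalues through Weyl's inequalities. Set
\[
\Phi(A)=\sum_j\log\big(1+\sigma_j(A)^2\big)\le\|A\|_2^2 .
\]

\begin{lemma}\label{lem:phi}
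For square matrices $A,B$ and a unitary matrix $U$ of the same size,
\begin{enumerate}
\item $\sum_j\log(1+|\lambda_j(A)|^2)\le\Phi(A)$ and $\Phi(B^*UB)\le\Phi(B^*B)$;
\item $\Phi(A+B)$ and $\Phi(AB)$ are at most $4(\Phi(A)+\Phi(B))$;
\item $\Phi(AB)\le\Phi(A)$ if $\|B\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities of Weyl and Horn \cite[Chapters II and III]{Bhatia} give $\prod_{j\le k}|\lambda_j(A)|\le\prod_{j\le k}\sigma_j(A)$ and $\prod_{j\le k}\sigma_j(B^*UB)\le\prod_{j\le k}\sigma_j(B)^2$ for every $k$. Item 1 follows because $x\mapsto\log(1+e^{2x})$ is increasing and convex. Item 2 follows from $\sigma_{2j-1}(A+B)\le\sigma_j(A)+\sigma_j(B)$ and $\sigma_{2j-1}(AB)\le\sigma_j(A)\sigma_j(B)$, since $1+(a+b)^2$ and $1+a^2b^2$ are at most $(1+a^2)^2(1+b^2)^2$. Item 3 follows from $\sigma_j(AB)\le\sigma_j(A)\|B\|$.
\end{proof}

\subsection{Non-Hermitian perturbations}

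Barbarino and Serra-Capizzano \cite{BS} proved that a Hermitian sequence of size $d_n$ keeps its spectral distribution under perturbations with $\|Z_n\|_2^2=o(d_n)$. We need a statement at a scale smaller than the size, in which large singular values count only logarithmically. Its proof uses the classical method of logarithmic potentials.

\begin{theorem}\label{th:pert}
Let $m_n>0$. Let $X_n$ be Hermitian with $\|X_n\|\le1$ and $\|X_n\|_2^2=O(m_n)$, and let $\Phi(Z_n)=o(m_n)$. Then, for every bounded continuous $F$ on $\mathbb C$ that vanishes near $0$,
\[
\sum_jF(\lambda_j(X_n+Z_n))=\sum_jF(\lambda_j(X_n))+o(m_n).
\]
\end{theorem}

\begin{proof}
Choose $\eta_n\in(0,1]$ with $\eta_n\to0$ and $\Phi(Z_n)=o(\eta_nm_n)$. Split the singular value decomposition as $Z_n=Z_n'+Z_n''$, where $Z_n'$ carries the singular values not exceeding $\eta_n$. Then
\begin{equation}\label{split}
\|Z_n'\|_2^2\le2\Phi(Z_n)=o(m_n),\qquad
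\sum_j\log(1+\sigma_j(Z_n''))\le\eta_n^{-1}\Phi(Z_n)=o(m_n).
\end{equation}
Let $x_j,y_j,z_j$ be the eigenvalues of $X_n$, $Y_n=X_n+Z_n'$ and $X_n+Z_n$, respectively. By Lemma \ref{lem:phi},
\begin{equation}\label{mass}
\sum_j\big[\log(1+|x_j|^2)+\log(1+|y_j|^2)+\log(1+|z_j|^2)\big]=O(m_n).
\end{equation}
In particular, only $O(m_n)$ of them lie outside a given neighbourhood of $0$.

Assume first that $F\in C_c^\infty(\mathbb C\setminus\{0\})$. Kahan's inequality \cite{Kahan} for an arbitrary perturbation of a Hermitian matrix gives an ordering with $\sum_j|x_j-y_j|^2\le2\|Z_n'\|_2^2$. The sum $\sum_j|F(x_j)-F(y_j)|$ has $O(m_n)$ nonzero terms, so it is $o(m_n)$ by Cauchy--Schwarz.

To compare the $y_j$ with the $z_j$, define
\[
u_n(z)=\frac1{m_n}\sum_j\log\frac{|z-z_j|}{|z-y_j|}=\frac1{m_n}\log\big|\det\big(I+(Y_n-zI)^{-1}Z_n''\big)\big|.
\]
Fix $0<\delta<1$ and let $G_\delta=\{z:{\rm dist}(z,[-1,1])>\delta\}$, a connected open set. For large $n$ we have $\|(Y_n-zI)^{-1}\|\le2/\delta$ on $G_\delta$. Hence $u_n$ is subharmonic there, and $\sup_{G_\delta}u_n\le o(1)$ by \eqref{split}. Since $|y_j|\le2$, the mean of $u_n$ on a circle $|z|=r\ge3$ is
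\[
m_n^{-1}\sum_j\log^+(|z_j|/r)\ge0 .
\]
Taking $r=3$ gives
\begin{equation}\label{far}
\#\{j:|z_j|>4\}=o(m_n).
\end{equation}

On a connected open set, a sequence of subharmonic functions that is uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function \cite[Theorem 4.1.9]{Hormander}. The circular means exclude the first case for every subsequence of $u_n$. Any limit is nonpositive and has nonnegative integral over $3<|z|<4$, so it is zero by the maximum principle. As $\delta$ is arbitrary, $u_n\to0$ in $L^1_{\rm loc}(\mathbb C\setminus[-1,1])$.

We now extend this convergence across the segment. Put $k_\lambda(z)=\log|1-\lambda/z|+\mathbf 1_{|\lambda|\le1}\re(\lambda/z)$. For compact $K\subset\mathbb C\setminus\{0\}$,
\[
\|k_\lambda\|_{L^2(K)}\le C_K\log(1+|\lambda|^2).
\]
This follows from Taylor's formula for small $\lambda$, and from local square integrability of the logarithm for the other $\lambda$. By \eqref{mass}, there are $\beta_n\in\mathbb C$ such that $u_n+\re(\beta_n/z)$ is bounded in $L^2_{\rm loc}(\mathbb C\setminus\{0\})$. Restriction to $3<|z|<4$ shows that $\beta_n$ is bounded. So $u_n$ is bounded in $L^2_{\rm loc}(\mathbb C\setminus\{0\})$. Since the segment has zero area, $u_n\to0$ in $L^1_{\rm loc}(\mathbb C\setminus\{0\})$. Therefore
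\[
\frac1{m_n}\sum_j\big(F(z_j)-F(y_j)\big)=\frac1{2\pi}\int_{\mathbb C}u_n\,\Delta F\longrightarrow0 .
\]
A general $F$ is handled by uniform approximation on $|z|\le4$, using \eqref{mass} and \eqref{far}.
\end{proof}

\subsection{Matrix structures}

For $0<\rho<1$, define the infinite Hankel matrix
\begin{equation}\label{hankel}
\mathcal H_\rho=\left[\frac{\sin\pi s}{\pi}\int_0^\rho r^{j+k}\chi_\rho(r)\dd r\right]_{j,k\ge0},\qquad
\chi_\rho(r)=r^{1-s}\Big(\frac{\rho-r}{1-\rho r}\Big)^s .
\end{equation}
It is positive, injective and of trace class on $\ell^2$. Denote its eigenvalues by $\xi_1(\rho)\ge\xi_2(\rho)\ge\dots>0$. For $0<\omega\le\pi$, let $\rho(\omega)\in(0,1)$ solve $\rho+\rho^{-1}=4-2\cos\omega$. We define a measure $\nu_\alpha$ on $(0,1)$ and its counting function by
\begin{equation}\label{nu}
\int F\dd\nu_\alpha=\frac4\pi\sum_{j\ge1}\int_0^\pi F\Big(\frac1{1+\xi_j(\rho(\omega))}\Big)\dd\omega,\qquad
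\Lambda_\alpha(\epsilon)=\nu_\alpha\big(\{\lambda:\lambda\le1-\epsilon\}\big).
\end{equation}

\begin{lemma}\label{lem:nu}
The measure $\nu_\alpha$ has no atoms, and $\Lambda_\alpha(\epsilon)\le C\log(2/\epsilon)$ for $0<\epsilon\le1$. Moreover, $\Lambda_\alpha(\epsilon)>0$ if and only if
\[
\epsilon<\epsilon_\alpha:=\frac{\sin\pi s}{1+\sin\pi s}.
\]
\end{lemma}

\begin{proof}
Identify $\ell^2$ with the Hardy space $H^2$. The quadratic form of $\mathcal H_\rho$ is $\frac{\sin\pi s}{\pi}\int_0^\rho|f|^2\chi_\rho$, with $0<\chi_\rho\le1$. The form $\int_0^1|f|^2$ belongs to the Hilbert matrix $[1/(j+k+1)]$, whose spectrum is $[0,\pi]$ \cite{Magnus}. Hence $\xi_j\le\sin\pi s$. The weight $\chi_\rho$ increases strictly with $\rho$, and so does each $\xi_j$ by the max--min principle. As $\rho(\omega)$ is strictly decreasing, $\nu_\alpha$ has no atoms.

As $\rho\to1$, the forms increase to that of $\frac{\sin\pi s}{\pi}[1/(j+k+2-s)]$. This is a Hilbert--Schmidt perturbation of $\frac{\sin\pi s}{\pi}$ times the Hilbert matrix, so its essential spectrum contains $\sin\pi s$. Thus $\xi_1(\rho(\omega))\uparrow\sin\pi s$ as $\omega\downarrow0$, which gives the positivity criterion.

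For the upper bound we use Blaschke products, a standard device for $n$-widths \cite{FM}. Let $M=1+\lfloor{\rm artanh}\,\rho\rfloor$, and let $\mathcal B$ be the Blaschke product with zeros $\tanh l$, $0\le l<M$. At $r=\tanh x\in[0,\rho]$, the factor with $l=\lfloor x\rfloor$ has modulus $\tanh(x-l)$, so $|\mathcal B(r)|\le\tanh1$. The subspace $\mathcal B^kH^2$ has codimension $kM$, and therefore $\xi_{kM+1}\le(\tanh1)^{2k}$. At most $CM\log(2/\epsilon)$ eigenvalues are thus at least $\epsilon$. Finally, $1-\rho(\omega)\ge c\,\omega$ gives $M\le C(1+\log(\pi/\omega))$, which is integrable in $\omega$.
\end{proof}

\section{Discretized problem and spectral analysis}\label{sec:discr}

We describe the matrices and compare each part of $\A$ with a power of the five-point Laplacian.

\subsection{Discretization}

Let $\ell(\theta)=2-2\cos\theta$ and $t_\alpha(\theta,\omega)=(\ell(\theta)+\ell(\omega))^s$, and let $b_{\mi k}$ be the Fourier coefficients of $t_\alpha$. The scheme of \cite{HZD} gives
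\[
\A=\B+D,\qquad \B=[b_{\mi i-\mi j}]_{\mi i,\mi j\in\{1,\dots,n\}^2},\qquad D=\diag(d_{\mi j}),\quad d_{\mi j}=h^\alpha\mu(\mi jh).
\]
In this notation $\Kn=\sum_{\mi j}\log(1+|d_{\mi j}|^p)$.

Let $\mathcal L$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $\ell$, and let $J:\mathbb C^n\to\ell^2(\mathbb Z)$ be extension by zero. The tridiagonal matrix $L=J^*\mathcal LJ$ has orthonormal eigenvectors $v_i$ and eigenvalues $\ell_i$, where
\[
\theta_i=i\pi h,\qquad v_i(x)=\sqrt{2h}\sin(x\theta_i),\qquad (2ih)^2\le\ell_i=\ell(\theta_i)\le(\pi ih)^2 .
\]
Our reference matrix is $S=(L\otimes I+I\otimes L)^s$. It is diagonal in the \emph{sine basis} $v_{i_1}\otimes v_{i_2}$, with eigenvalues
\begin{equation}\label{eigS}
t_{\mi i}=t_\alpha(\pi h\mi i)\ge(2h|\mi i|)^\alpha .
\end{equation}

The kernel $g_t(x)$ of $e^{-t\mathcal L}$ is a probability distribution on $\mathbb Z$ with mean $0$ and variance $2t$. Its Fourier representation gives $g_t(x)\le g_t(0)\le Ct^{-1/2}$. We use the subordination formula
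\begin{equation}\label{sub}
\lambda^s=\int_0^\infty(1-e^{-t\lambda})w(t)\dd t,\qquad w(t)=\frac{s}{\Gamma(1-s)}\,t^{-1-s}.
\end{equation}
It shows that $b_{\mi k}=-\int_0^\infty g_t(k_1)g_t(k_2)w(t)\dd t\le0$ for $\mi k\ne\mi0$. By Chebyshev's inequality,
\begin{equation}\label{tail}
e_q:=\sum_{|\mi k|_\infty\ge q}|b_{\mi k}|\le\int_0^\infty\min(1,4t/q^2)\,w(t)\dd t\le Cq^{-\alpha},\qquad q\ge1 .
\end{equation}
In particular, the Fourier series converges absolutely and $\sum_{\mi k}b_{\mi k}=t_\alpha(0,0)=0$.

\subsection{Analysis of the Toeplitz part}

Define
\[
X=I-S^{-1/2}\B S^{-1/2}.
\]
For an isometry $V$ and a bounded operator $\mathcal A\ge0$, one has $V^*\mathcal A^sV\le(V^*\mathcal AV)^s$ \cite{Hansen}. With $V=J\otimes J$ this gives $0\le\B\le S$, the discrete form of an inequality of Musina and Nazarov \cite{MN}. Hence $0\le X\le I$.

Put $E_t=J^*e^{-t\mathcal L}J-e^{-tL}$. By \eqref{sub},
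\[
S-\B=\int_0^\infty\big(E_t\otimes e^{-tL}+e^{-tL}\otimes E_t+E_t\otimes E_t\big)w(t)\dd t .
\]
Multiplying the three terms by $S^{-1/2}$ on both sides, we get $X=X_1+X_2+X_{12}$. The first two terms correspond to the two pairs of opposite sides of $\Omega$, and the third to the corners. In the sine basis, $X_1$ is block diagonal with respect to the second index and $X_2$ with respect to the first. Both have the blocks
\[
X^{(k)}=I-(L+\ell_kI)^{-s/2}J^*(\mathcal L+\ell_kI)^sJ(L+\ell_kI)^{-s/2},\qquad k=1,\dots,n,
\]
and $0\le X^{(k)}\le I$ as above. Below, the entries of $E_t$, $X^{(k)}$ and $X_{12}$ are taken in the sine bases.

\begin{lemma}\label{lem:X}
It holds
\begin{enumerate}
\item $\|X^{(k)}\|_2^2\le C(1+\log(n/k))$;
\item $\|X_1X_2\|_2+\|X_{12}\|_2\le C\log(n+1)$;
\item $\|X_1\|_2^2+\|X_2\|_2^2+\|X\|_2^2\le Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $T=JL-\mathcal LJ$ satisfies $J^*T=0$ and $Tv_i=\sqrt{2h}\sin\theta_i\,(\delta_0+(-1)^{i+1}\delta_{n+1})$. Duhamel's formula reads
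\[
e^{-t\mathcal L}J=Je^{-tL}+\int_0^te^{-(t-t')\mathcal L}Te^{-t'L}\dd t'.
\]
Applying it and then its adjoint, we obtain
\[
E_t=\iint_{t',t''\ge0,\ t'+t''\le t}e^{-t'L}\,T^*e^{-(t-t'-t'')\mathcal L}T\,e^{-t''L}\dd t'\dd t''.
\]
So $(E_t)_{ij}=0$ if $i-j$ is odd. If $i-j$ is even, then
\begin{equation}\label{Et}
(E_t)_{ij}=4h\sin\theta_i\sin\theta_j\;\Big[e^{-\ell_it}*e^{-\ell_jt}*\big(g_t(0)+(-1)^{i+1}g_t(n+1)\big)\Big],
\end{equation}
where $*$ is convolution in $t\ge0$.

The last factor in \eqref{Et} lies between $0$ and $Ct^{-1/2}$. Splitting the integral at $t/2$ shows that $e^{-\lambda t}*t^{-1/2}\le Ct^{-1/2}\min(t,1/\lambda)$. We apply this twice and use $\sin\theta_i\le\sqrt{\ell_i}$. With $y=h\sqrt t$ and $\phi(x)=\min(x,1/x)$, the result is
\begin{equation}\label{Ebound}
0\le(E_t)_{ij}\le Cy\,\phi(iy)\phi(jy).
\end{equation}
Note also that $w(t)\dd t=Ch^{2s}y^{-1-2s}\dd y$.

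Let $i\le j$ and $M=\max(j,k)$. By \eqref{eigS}, \eqref{Ebound} and $\phi(iy)\le(iy)^s$,
\[
0\le X^{(k)}_{ij}\le\frac{C}{i^sM^s}\int_0^\infty y^{-2s}\phi(iy)\phi(jy)e^{-4k^2y^2}\dd y
\le\frac C{M^s}\int_0^\infty y^{-s}\phi(jy)e^{-4k^2y^2}\dd y .
\]
Dropping the exponential bounds the last integral by $Cj^{s-1}$, and dropping $\phi$ bounds it by $Ck^{s-1}$. By symmetry, for all $i,j,k$,
\[
0\le X^{(k)}_{ij}\le C/\max(i,j,k).
\]
Summing the squares gives item 1. The entry of $X_1X_2$ in position $((i,k),(j,l))$ is $X^{(k)}_{ij}X^{(j)}_{kl}$. Summing its square first over $i$ and $l$ gives $\|X_1X_2\|_2^2\le C\sum_{j,k}\max(j,k)^{-2}\le C\log(n+1)$.

For the corner term let $\psi(x)=x^{-s/2}\phi(x)\le\min(1,x^{-1-s/2})$. Since $i^2+k^2\ge ik$, the entry of $X_{12}$ in the same position lies between $0$ and $C\int_0^\infty y\,\psi(iy)\psi(jy)\psi(ky)\psi(ly)\dd y$. Minkowski's inequality gives
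\[
\|X_{12}\|_2\le C\int_0^\infty y\Big(\sum_{i=1}^n\psi(iy)^2\Big)^2\dd y\le C\int_0^\infty y\min(n,y^{-1},y^{-2-s})^2\dd y\le C\log(n+1).
\]
This proves item 2. Item 3 follows from items 1 and 2.
\end{proof}

Next we identify the contribution of the sides. Reduction to a family of half-line operators is the usual route to a boundary term; see \cite{FG} for eigenvalue sums of the fractional Laplacian. The factorization at the end of the proof is standard for Toeplitz plus Hankel operators \cite{BE}.

\begin{prop}\label{prop:law}
For every $F\in C[0,1]$ that vanishes near $1$,
\[
\lim_{n\to\infty}\frac1n\tr F(I-X)=\int F\dd\nu_\alpha .
\]
\end{prop}

\begin{proof}
\emph{The limit of a block.} For $\omega\in(0,\pi]$ write $\rho=\rho(\omega)$ and $a(\theta)=t_\alpha(\theta,\omega)$. If $u=r+r^{-1}-2$ with $0<r<1$, the Laplace transform of $g_t(x)$ at $u$ is $r^{|x|}/(r^{-1}-r)$. We also have
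\[
e^{-\ell(\omega)t}w(t)=\frac{\sin\pi s}{\pi}\int_{\ell(\omega)}^\infty(u-\ell(\omega))^se^{-ut}\dd u,\qquad
u-\ell(\omega)=\frac{(\rho-r)(1-\rho r)}{\rho r}.
\]
Thus, for any $f\ge0$ with Laplace transform $\tilde f$,
\begin{equation}\label{laplace}
\int_0^\infty f(t)e^{-\ell(\omega)t}w(t)\dd t=\int_0^\rho(r^{-1}-r)\tilde f(u)\dd\mathfrak m(r),\qquad
{\rm d}\mathfrak m=\frac{\sin\pi s}{\pi}\Big(\frac{(\rho-r)(1-\rho r)}{\rho r}\Big)^s\frac{{\rm d}r}r .
\end{equation}
Define
\[
G_r(\theta)=\sqrt{\frac2\pi}\,\frac{\sin\theta}{\ell(\theta)+u}=\sqrt{\frac2\pi}\sum_{x\ge1}r^x\sin x\theta,\qquad
K_\omega(\theta,\theta')=\frac{\int_0^\rho G_r(\theta)G_r(\theta')\dd\mathfrak m(r)}{\sqrt{a(\theta)a(\theta')}} .
\]
The kernel $K_\omega$ is nonnegative and continuous in $(\omega,\theta,\theta')\in(0,\pi]\times[0,\pi]^2$. Applying \eqref{laplace} to \eqref{Et} gives, for even $i-j$,
\[
X^{(k)}_{ij}=2\pi h\,K_{\theta_k}(\theta_i,\theta_j)(1+\varepsilon_{ijk}),\qquad|\varepsilon_{ijk}|\le\rho(\theta_k)^{n+1}.
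\]
The nodes $\theta_i$ of each parity form a grid of step $2\pi h$. Fix $\omega$ and an integer $m\ge3$, and take $k=\lceil n\omega/\pi\rceil$. Up to $o(1)$, the trace of $(X^{(k)})^m$ is then the sum of two Riemann sums for the cyclic integral of $m$ copies of $K_\omega$. Regarding $K_\omega$ as an operator on $L^2(0,\pi)$, we get
\begin{equation}\label{block}
\tr(X^{(k)})^m\longrightarrow2\tr K_\omega^m .
\end{equation}

\emph{The spectrum of $K_\omega$.} Let $\hat a_x$ be the Fourier coefficients of $a$. By \eqref{sub} and \eqref{laplace}, $\hat a_x=-\int r^x\dd\mathfrak m$ for $x\ge1$. We work in the orthonormal basis $\sqrt{2/\pi}\sin x\theta$, $x\ge1$. The operator with kernel $\int G_r(\theta)G_r(\theta')\dd\mathfrak m$ has matrix $H=[\int r^{x+y}\dd\mathfrak m]=[-\hat a_{x+y}]$. Multiplication by $a$ has matrix $[\hat a_{x-y}]+H$.

Let $a_+(z)=\rho^{-s/2}(1-\rho z)^s$, so that $|a_+(e^{\iu\theta})|^2=a(\theta)$, where $\iu^2=-1$. Then $[\hat a_{x-y}]=U^*U$, where $U$ is the invertible operator of multiplication by $a_+$ on $H^2$. The vector $(1,r,r^2,\dots)$ is an eigenvector of $U^*$ with eigenvalue $a_+(r)$. Hence
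\[
(U^*)^{-1}HU^{-1}=\Big[\int_0^\rho r^{j+k+2}a_+(r)^{-2}\dd\mathfrak m(r)\Big]_{j,k\ge0}=\mathcal H_\rho .
\]
So $K_\omega$ is similar to $(U^*U+H)^{-1}H=U^{-1}(I+\mathcal H_\rho)^{-1}\mathcal H_\rho U$. Its nonzero eigenvalues are $\xi_j(\rho)/(1+\xi_j(\rho))$.

\emph{Summation.} Lemma \ref{lem:X} and telescoping give $\tr X^m=\tr(X_1+X_2)^m+O(\sqrt n\log n)$. Every mixed word in the expansion of $(X_1+X_2)^m$ contains $X_1X_2$ or its adjoint, and at least one more factor. Its trace is therefore $O(\sqrt n\log n)$ too. It follows that
\[
\frac1n\tr X^m=\frac2\pi\int_0^\pi\tr\big(X^{(\lceil n\omega/\pi\rceil)}\big)^m\dd\omega+o(1)\longrightarrow\frac4\pi\int_0^\pi\tr K_\omega^m\dd\omega=\int(1-\lambda)^m\dd\nu_\alpha(\lambda).
\]
Here we used \eqref{block} and dominated convergence, with the majorant $C(1+\log(\pi/\omega))$ from Lemma \ref{lem:X}. To conclude, approximate $F(\lambda)/(1-\lambda)^3$ uniformly by polynomials and use $\tr X^3\le Cn$.
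\end{proof}

\subsection{Analysis of the diagonal part}

The next lemma rests on a lattice Cwikel--Lieb--Rozenblum inequality. We derive that inequality by the method of Rumin \cite{Rumin} and Frank \cite{Frank}, to show that its constant does not depend on $n$.

\begin{lemma}\label{lem:V}
For every complex-valued $\mu$, the matrix $V=S^{-1/2}DS^{-1/2}$ satisfies $\Phi(V)\le C\Kn$.
\end{lemma}

\begin{proof}
By item 1 of Lemma \ref{lem:phi} with $B=|D|^{1/2}S^{-1/2}$, we may assume $D\ge0$. Fix $t>0$, and let $D'$ be obtained from $D$ by replacing the entries larger than $t$ with zero. Let $f_1,\dots,f_m$ be orthonormal eigenvectors of $S^{-1/2}D'S^{-1/2}$ for all its eigenvalues larger than $t$. Put $u_i=S^{-1/2}f_i$ and $\varrho_{\mi j}=\sum_i|u_i(\mi j)|^2$.

Let $\Pi_\lambda$ be the spectral projection of $S$ for $[0,\lambda]$. The entries of the sine basis vectors have modulus at most $2h$. Bessel's inequality and \eqref{eigS} therefore give
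\[
\sum_i|(\Pi_\lambda u_i)(\mi j)|^2\le(S^{-1}\Pi_\lambda)_{\mi j\mi j}\le4h^2\sum_{t_{\mi i}\le\lambda}t_{\mi i}^{-1}\le C\lambda^{p-1}.
\]
Since $S=\int_0^\infty(I-\Pi_\lambda)\dd\lambda$, the triangle inequality in $\mathbb C^m$ yields
\[
m=\sum_iu_i^*Su_i\ge\sum_{\mi j}\int_0^\infty\big(\sqrt{\varrho_{\mi j}}-C\lambda^{(p-1)/2}\big)_+^2\dd\lambda=c\sum_{\mi j}\varrho_{\mi j}^{p/(p-1)} .
\]
By H\"older's inequality, $tm\le\sum_{\mi j}d'_{\mi j}\varrho_{\mi j}\le C(\sum_{\mi j}(d'_{\mi j})^p)^{1/p}m^{1-1/p}$, so $m\le C\sum_{\mi j}(d'_{\mi j}/t)^p$. Adding the rank of $D-D'$, we find that $V$ has at most $C\sum_{\mi j}\min(1,d_{\mi j}/t)^p$ eigenvalues larger than $t$. Hence
\[
\Phi(V)\le C\sum_{\mi j}\int_0^\infty\min(1,d_{\mi j}/t)^p\frac{2t}{1+t^2}\dd t .
\]
If $d_{\mi j}\le1$, the integral is at most $Cd_{\mi j}^p$, because $p<2$. Otherwise it is at most $\log(1+d_{\mi j}^2)+2/p$. In both cases it is at most $C\log(1+d_{\mi j}^p)$.
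\end{proof}

\begin{remark}
If $\Kn=o(n^2)$, then the nonpreconditioned sequence satisfies $\{\A\}_n\sim_\lambda t_\alpha$. This partly answers the question raised after \cite[Theorem 5]{source}. Indeed, $\|\B\|\le8$ and $\Phi(D)\le\alpha\Kn$, so Theorem \ref{th:pert} applies to $\B/8$ and $D/8$ with $m_n=N$. For $F\in C_c(\mathbb C)$, the function $F-F(0)$ is a uniform limit of admissible test functions. The claim then follows from Szeg\H o's theorem $\{\B\}_n\sim_\lambda t_\alpha$.
\end{remark}

\section{Preconditioning}\label{sec:prec}

We first compare $\Pn$ with $S$. We then count the outliers, treat stronger singularities, and give the counterexample.

\subsection{The $\tau$ algebra}

The natural $\tau$ approximation of a symmetric Toeplitz matrix $[a_{|x-y|}]_{x,y=1}^n$ is $[a_{|x-y|}-a_{x+y}-a_{2n+2-x-y}]$, where $a_k=0$ for $k\ge n$. Applying this rule on both levels gives
\begin{equation}\label{tau}
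(\tau(\B)u)(\mi j)=\sum_{|\mi k|_\infty<n}b_{\mi k}\,\tilde u(\mi j-\mi k),
\end{equation}
where $\tilde u$ is the extension of $u$ that is odd and $(2n+2)$-periodic in each index.

\begin{lemma}\label{lem:tau}
The matrix $\tau(\B)$ is diagonal in the sine basis, and
\begin{enumerate}
\item $\|\tau(\B)-S\|\le e_n\le Ch^\alpha$ and $\tau(\B)\ge S/2$;
\item for each integer $q\ge1$, $\tau(\B)-\B$ is the sum of a matrix of rank at most $8qn$ and a matrix of norm at most $e_q$;
\item if $\Pn$ is invertible, then $Q=S\Pn^{-1}$ satisfies $\Phi(Q-I)\le C\Rn$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients $b_{\mi k}$ are even in each index. By \eqref{tau}, the sine basis vectors are eigenvectors, with eigenvalues $\tau_{\mi i}=\sum_{|\mi k|_\infty<n}b_{\mi k}\cos(\pi h\,\mi k\cdot\mi i)$. Thus $|\tau_{\mi i}-t_{\mi i}|\le e_n$. The signs of the $b_{\mi k}$ and $\sum b_{\mi k}=0$ give $\tau_{\mi i}\ge e_n$, so $t_{\mi i}\le2\tau_{\mi i}$. This proves item 1.

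By \eqref{tau}, the rows of $\tau(\B)-\B$ indexed by $[q,n+1-q]^2$ have absolute sums at most $e_q$. The corresponding principal submatrix is symmetric, so its norm is at most $e_q$. At most $4qn$ rows and $4qn$ columns remain, which proves item 2.

For item 3, choose $\eta=C(1+|\bar\mu_n|)h^\alpha\ge\|S-\Pn\|$ and define $R$ by $(2hR)^\alpha=2\eta$. Then $R^2$ is a constant multiple of $(1+|\bar\mu_n|)^p$. The matrix $Q-I=(S-\Pn)\Pn^{-1}$ is diagonal in the sine basis. By \eqref{eigS}, its entries with $|\mi i|\ge R$ have modulus at most $(R/|\mi i|)^\alpha$. Their squares add up to at most $CR^2$, since $\alpha>1$. There are at most $R^2$ other entries, and each contributes at most $2\log(1+\eta\|\Pn^{-1}\|)$ to $\Phi(Q-I)$.
\end{proof}

\begin{remark}\label{rem:shift}
If $\re\bar\mu_n\ge0$, item 1 gives $\re\Pn\ge ch^\alpha I$ and $\Rn\le C(1+|\bar\mu_n|)^{2/\alpha}$. For a bounded complex shift, $\Rn=o(n)$ as soon as $\|\Pn^{-1}\|\le e^{o(n)}$, and $\Rn=O(1)$ if the imaginary part of the shift stays away from zero. Also, $\Kn\le h^2\sum_{\mi j}|\mu(\mi jh)|^{2/\alpha}$, which is $O(1)$ for bounded $\mu$.
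\end{remark}

\subsection{Spectral analysis}

\subsubsection{The case of a bounded or moderately singular wave number}

\begin{theorem}\label{th:main}
Let $\mu$ be any complex-valued function, and let $\bar\mu_n\in\mathbb C$ be such that $\Pn$ is invertible. Let $\Kn,\Rn$ be given by \eqref{KR}, and $\nu_\alpha,\Lambda_\alpha$ by \eqref{nu}. Then
\begin{itemize}
\item[\bf a1.] $q_n(\epsilon)\le C\epsilon^{-2}(n+\Kn+\Rn)$ for all $n$ and $0<\epsilon\le1$, with $C$ depending only on $\alpha$.
\end{itemize}
If moreover $\Kn+\Rn=o(n)$, then
\begin{itemize}
\item[\bf a2.] for every bounded continuous $F$ on $\mathbb C$ that vanishes near $1$,
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^{n^2}F\big(\lambda_j(\Pn^{-1}\A)\big)=\int F\dd\nu_\alpha;
\]
\item[\bf a3.] $q_n(\epsilon)=\Lambda_\alpha(\epsilon)n+o(n)$ for every $\epsilon>0$, and $\Lambda_\alpha(\epsilon)>0$ exactly when $\epsilon<\epsilon_\alpha$. In particular, the cluster at $1$ is not strong.
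\end{itemize}
\end{theorem}

\begin{proof}
Since $S$ and $\Pn$ commute,
\[
S^{1/2}\Pn^{-1}\A S^{-1/2}=Q(I-X+V)=I-X+Z,\qquad Z=(Q-I)(I-X)+(Q-I)V+V .
\]
We have $\|I-X\|\le1$, so Lemmas \ref{lem:phi}, \ref{lem:V} and \ref{lem:tau} give $\Phi(Z)\le C(\Kn+\Rn)$. By Lemmas \ref{lem:phi} and \ref{lem:X},
\[
q_n(\epsilon)\log(1+\epsilon^2)\le\Phi(-X+Z)\le C(n+\Kn+\Rn),
\]
which proves {\bf a1}. For {\bf a2}, apply Theorem \ref{th:pert} to $-X$ and $Z$, with $m_n=n$ and the test function $F(1+\cdot)$, and then use Proposition \ref{prop:law}. For {\bf a3}, enclose the indicator function of $\{|z-1|\ge\epsilon\}$ between continuous functions of $|z-1|$. By Lemma \ref{lem:nu}, their $\nu_\alpha$-integrals can be taken arbitrarily close to $\Lambda_\alpha(\epsilon)$. The same lemma gives the positivity criterion.
\end{proof}

By Remark \ref{rem:shift}, all three conclusions hold under the assumptions with which \cite[Theorem 6]{source} obtains $q_n(\epsilon)=o(n^2)$.

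\subsubsection{The case of a strongly singular wave number}

Item {\bf a1} gives a weak cluster whenever $\Kn+\Rn=o(n^2)$. We can go further for the class considered in \cite{source}. Let $\mu_M$ be equal to $\mu$ where $|\mu|\le M$, and to $M$ elsewhere. The assumption made there is that
\begin{equation}\label{H}
\mu_M\text{ is Riemann-integrable for every }M>0 .
\end{equation}
It implies $\limsup_nN^{-1}\#\{\mi j:|\mu(\mi jh)|>M\}\le\int_\Omega\min(1,|\mu|/M)$, and the right side tends to $0$ as $M\to\infty$. Consequently,
\begin{equation}\label{tight}
\#\{\mi j:|\mu(\mi jh)|>M_n\}=o(N)\qquad\text{whenever }M_n\to\infty .
\end{equation}

\begin{theorem}\label{th:cluster}
Let $\mu$ be complex-valued and satisfy \eqref{H}. Let $\bar\mu_n=O(n^{\alpha-\delta})$ for some $\delta\in(0,\alpha]$, with $\Pn$ invertible. Assume one of the following conditions.
\begin{itemize}
\item[\bf b1.] $\Kn+\Rn=o(n^2\log n)$.
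\item[\bf b2.] There are $\kappa>0$ and complex numbers $\zeta_n,\zeta_n'$ of modulus one such that, for large $n$, $\re(\zeta_n\mu(\mi jh))\ge-n^\kappa$ for all $\mi j$, and $\re(\zeta_n'\Pn)\ge n^{-\kappa}I$.
\end{itemize}
Then $q_n(n^{-\beta})=o(n^2)$ for every $\beta\in(0,\delta)$. In particular, $\{\Pn^{-1}\A\}_n\sim_\lambda1$.
\end{theorem}

\begin{proof}
Let $W=\diag(1/\max(1,|d_{\mi j}|))$ and $z_j=\lambda_j(\Pn^{-1}\A)-1$. Consider
\[
f(z)=\det\big(W(\A-\Pn-z\Pn)\big)=\det(W\Pn)\prod_j(z_j-z).
\]
The mean of $\log|f|$ on $|z|=r$ is
\[
m(r)=\log|\det(W\Pn)|+\sum_j\log\max(r,|z_j|).
\]

Fix $\beta<\beta'<\delta$, and let $|z|=r=n^{-\beta'}$. The matrix $W(\A-\Pn-z\Pn)$ has bounded norm. It is also the sum of a matrix of rank $o(N)$ and a matrix of norm $O(r)$. To see this, apply item 2 of Lemma \ref{lem:tau} with $q=\lceil n^{\beta'/\alpha}\rceil=o(n)$, apply \eqref{tight} with $M_n=rh^{-\alpha}$, and note that $h^\alpha\bar\mu_n=O(r)$. Thus $|f(z)|\le C^Nr^{N-o(N)}$, and
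\begin{equation}\label{upper}
m(r)\le-\beta'N\log n+o(N\log n).
\end{equation}
We claim that
\begin{equation}\label{lower}
m(1)\ge-o(N\log n).
\end{equation}
Each $z_j$ contributes at most $\beta'\log n$ to $m(1)-m(r)$, and at most $\beta\log n$ if $|z_j|\ge n^{-\beta}$. So \eqref{upper} and \eqref{lower} give $(\beta'-\beta)q_n(n^{-\beta})=o(N)$. It remains to prove \eqref{lower}.

Assume {\bf b1}. We have $m(1)\ge\log\det W+\log\det S-\log|\det Q|$. The first term is at least $-s\Kn$, and the second is at least $-CN$ by \eqref{eigS}. Also $\log|\det Q|\le N+\Phi(Q-I)\le N+C\Rn$. This gives \eqref{lower}.

Assume {\bf b2}. Put $R=n^{2\kappa+1}$, $z_0=-R\zeta_n'/\zeta_n$ and $M=\A-\Pn-z_0\Pn$. For large $n$,
\[
\re(\zeta_nM)\ge(-C-n^\kappa+n^{\kappa+1})I\ge I .
\]
Hence $\|M^{-1}\|\le1$, and $\|M^{-1}D\|\le1+\|M-D\|\le CR$. Since $W^{-2}\le I+DD^*$, we obtain $\|(WM)^{-1}\|\le CR$. Next,
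\[
WM=-z_0\Pn+W(\A-\Pn)+z_0(I-W)\Pn .
\]
The second term has bounded norm, and the third has rank $o(N)$ by \eqref{tight}. All but $o(N)$ singular values of $\Pn$ exceed $1/\log n$, by \eqref{eigS} and $\|\Pn-S\|=O(n^{-\delta})$. So all but $o(N)$ singular values of $WM$ exceed $R/(2\log n)$, and the others are at least $1/(CR)$. This shows that $\log|f(z_0)|\ge N\log R-o(N\log n)$. On the other hand, $|z_0-z_j|\le(1+R)\max(1,|z_j|)$ gives $\log|f(z_0)|\le m(1)+N\log(1+R)$. Again \eqref{lower} follows.
\end{proof}

If $\re\bar\mu_n\ge0$, and in particular for $\Pn=\tau(\B)$, the condition on $\Pn$ in {\bf b2} is automatic. The condition on $\mu$ holds if its samples grow at most polynomially in $n$. It also holds, with no restriction on growth, if the real or the imaginary part of $\mu$ is bounded on one side.

\subsection{A negative result}

The data constructed below satisfy all the hypotheses of the singular value statement in \cite[Theorem 7]{source}. The algebraic step adapts Friedland's approach to inverse eigenvalue problems \cite{Friedland} to a singular pencil.

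\begin{theorem}\label{th:counter}
For each $n$, let $z_{n,1},\dots,z_{n,N-1}$ be arbitrary complex numbers. There exist an unbounded complex-valued $\mu$ satisfying \eqref{H} and a bounded real sequence $\bar\mu_n$ such that
\begin{itemize}
\item[\bf c1.] every $\Pn$ is symmetric positive definite;
\item[\bf c2.] whenever $n+1$ is a sufficiently large prime, the eigenvalues can be ordered so that $|\lambda_j(\Pn^{-1}\A)-z_{n,j}|<1/n$ for $j=1,\dots,N-1$.
\end{itemize}
In particular, $\{\Pn^{-1}\A\}_n\sim_\lambda1$ can fail.
\end{theorem}

\begin{proof}
\emph{The lowest eigenvalue of $\tau(\B)$.} If $G$ is bounded and continuous on $\mathbb R^2$ and vanishes near $0$, then
\begin{equation}\label{levy}
h^{-\alpha}\sum_{\mi k}|b_{\mi k}|G(h\mi k)\longrightarrow c_\alpha\int_{\mathbb R^2}\frac{G(y)}{|y|^{2+\alpha}}\dd y,\qquad c_\alpha=\frac{4^ss\,\Gamma(1+s)}{\pi\,\Gamma(1-s)} .
\end{equation}
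Indeed, the left side equals $\int_0^\infty\sum_{\mi k}g_{t/h^2}(k_1)g_{t/h^2}(k_2)G(h\mi k)\,w(t)\dd t$. The inner sum is $O(\min(1,t))$ by Chebyshev's inequality. It tends to $(4\pi t)^{-1}\int e^{-|y|^2/4t}G(y)\dd y$ by the central limit theorem. Dominated convergence and integration in $t$ give \eqref{levy}.

Using continuous majorants of the indicator function of $\{|y|\ge1\}$ that equal $1$ near this set, we deduce
\[
\limsup_nh^{-\alpha}e_n\le\frac{4^s\,\Gamma(1+s)}{\Gamma(1-s)}\le\frac{4^s}{\sqrt\pi}.
\]
The gap between the two lowest eigenvalues of $S$, divided by $h^\alpha$, tends to
\[
\pi^{2s}(5^s-2^s)\ge4^s\,\frac\pi2(\sqrt5-\sqrt2)>2\,\frac{4^s}{\sqrt\pi}.
\]
By Lemma \ref{lem:tau}, for large $n$ the lowest eigenvalue $\lambda_*=O(h^\alpha)$ of $\tau(\B)$ is therefore simple. Its eigenvector is $v(\mi j)=\varphi(\mi jh)>0$, where $\varphi(x)=\sin\pi x_1\sin\pi x_2$. The matrix $P_0=\tau(\B)-\lambda_*I$ is positive semidefinite with kernel spanned by $v$. As $v$ has no zero entry, all proper principal minors of $P_0$ are positive.

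\emph{Placing the eigenvalues.} Put $A_0=\B-\diag\big((\B v)(\mi j)/v(\mi j)\big)$, so that $A_0v=0$. For $\delta\in\mathbb C^N$ let
\[
\Psi(\delta)=\det(A_0+\diag\delta-zP_0).
\]
This polynomial in $z$ has degree at most $N-1$. Taking coefficients, we regard $\Psi$ as a polynomial map from $\mathbb C^N$ to $\mathbb C^N$. We have $\Psi(0)=0$, since $(A_0-zP_0)v=0$ for all $z$.

For $j=1,\dots,N$, the coefficient of $z^{N-j}$ has degree $j$ in $\delta$, with leading form
\[
(-1)^{N-j}\sum_{|\mathcal I|=j}\det P_0[\mathcal I^c]\prod_{\mi i\in\mathcal I}\delta_{\mi i},
\]
where $P_0[\mathcal I^c]$ is the principal submatrix on the complement of $\mathcal I$. If $\delta$ has exactly $j\ge1$ nonzero entries, the $j$-th form is nonzero. The leading forms thus have no common zero on the unit sphere, and $\|\Psi(\delta)\|\to\infty$ as $\|\delta\|\to\infty$. The fibres of $\Psi$ are compact analytic sets, hence finite. A holomorphic map of $\mathbb C^N$ into itself with finite fibres is open \cite[Theorems 14.3.1 and 15.1.6]{Rudin}. So there is $\delta$ with $\max_{\mi j}|\delta_{\mi j}|\le h^\alpha/n$ such that $\Psi(\delta)$ is a nonzero multiple of $\prod_{j<N}(z-z_{n,j})$.

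By Hurwitz's theorem, for a sufficiently small $\eta\in(0,h^\alpha)$ the polynomial $\det(A_0+\diag\delta-z(P_0+\eta I))$ has $N-1$ roots within $1/n$ of the respective $z_{n,j}$. For large primes $n+1$ we set
\[
\bar\mu_n=h^{-\alpha}(\eta-\lambda_*),\qquad\mu(\mi jh)=h^{-\alpha}\Big(\delta_{\mi j}-\frac{(\B v)(\mi j)}{v(\mi j)}\Big).
\]
This is consistent, because the grids of distinct primes are disjoint. For all other $n$ we set $\bar\mu_n=0$. The shifts are bounded, and {\bf c1} and {\bf c2} hold.

\emph{The wave number.} On $\partial\Omega$ let $\mu=0$. At the remaining points of $\Omega$ let $\mu=\mu^0$, where
\[
\mu^0(x)=-(2\pi^2)^s-\frac{c_\alpha}{\varphi(x)}\int_{\Omega^c}\frac{\varphi(y)}{|x-y|^{2+\alpha}}\dd y .
\]
The samples of $\varphi$ on the whole lattice form an eigenvector of convolution with $b$. Hence
\[
(\B v)(\mi j)=t_\alpha(\pi h,\pi h)\varphi(\mi jh)+\sum_{\mi k}|b_{\mi k}|\,(\varphi\mathbf 1_{\Omega^c})(\mi jh+\mi kh).
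\]
The function $\varphi\mathbf 1_{\Omega^c}$ is bounded and uniformly continuous. By \eqref{levy}, $\mu(\mi jh)\to\mu^0(x)$ whenever $n\to\infty$ along the chosen grids and $\mi jh$ tends to an interior point $x$. Each grid is finite, so $\mu$ is continuous at every interior point outside the countable union of these grids.

The function $\mu^0$ is real-valued and real analytic in the open square. It tends to $+\infty$ as $x\to(0,\frac12)$. This follows from Fatou's lemma, because $\varphi(y)\le-|y_1|$ at the nearby points of $\Omega^c$ and $\alpha>1$. So $\mu$ is unbounded and $\mu^0$ is not constant, and each set $\{|\mu^0|=M\}$ has measure zero. Every $\mu_M$ is therefore bounded and continuous almost everywhere, which is \eqref{H}.
\end{proof}

\section{Examples and numerical evidence}\label{sec:ex}

We test the sharpness of Theorem \ref{th:main} and compare it with published data. No new computations are reported.

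\subsection{Power singularities}

Let $\Pn=\tau(\B)$, and suppose that $|\mu(x,y)|\le C(x^2+y^2)^{-\gamma/2}$ away from the origin. An example is $\mu=(x+\iu y)^{-\gamma}$; compare \cite{AST}. For $\gamma>\alpha$ put $R=h^{\alpha/\gamma-1}$. Then $|d_{\mi j}|\le C(R/|\mi j|)^\gamma$, and comparison with an integral gives
\[
\Kn\le CR^2\le Cn^{2-2\alpha/\gamma}.
\]
Smaller exponents are covered by increasing $\gamma$. Hence {\bf a2} and {\bf a3} hold for every $\gamma<2\alpha$, while $q_n(\epsilon)=O(n^{2-2\alpha/\gamma})$ for $\gamma\ge2\alpha$.

Both statements are sharp. Take $\mu=(x^2+y^2)^{-\gamma/2}$ with $\gamma\ge2\alpha$. For large $n$, at least $cR^2$ indices satisfy $d_{\mi j}\ge2\|\Pn\|$, and $u^*\A u\ge2u^*\Pn u$ for all vectors supported on them. By the max--min principle, at least $cn^{2-2\alpha/\gamma}$ eigenvalues of $\Pn^{-1}\A$ lie in $[2,\infty)$. So the order in {\bf a1} is attained. For $\gamma=2\alpha$ we have $\Kn=O(n)$, and both {\bf a2} and {\bf a3} fail.

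\subsection{Published outlier counts}

Tables 3 and 4 of \cite{source} report the following values of $q_n(0.1)$, with the grid average of $\mu$ as the shift.
\begin{center}
\begin{tabular}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{$\mu=e^{\iu(x+4y)}$}&\multicolumn{3}{c|}{$\mu=-2+e^{\iu(3x+2y)}$}\\
$n$&16&32&64&16&32&64\\
\hline
$\alpha=1.2$&5&10&19&20&25&38\\
$\alpha=1.4$&4&7&16&10&15&23\\
\hline
\end{tabular}
\end{center}
In both examples the shifts converge to nonreal numbers. They fall outside the eigenvalue statement for $\Pn^{-1}\A$ in \cite[Theorem 6]{source}, but Theorem \ref{th:main} applies by Remark \ref{rem:shift}. The counts grow roughly linearly in $n$, and changing $\mu$ adds a roughly constant amount. This agrees with {\bf a3}.

\section{Conclusions}\label{sec:end}

When $\Kn+\Rn=o(n)$, the outliers of the $\tau$ preconditioned matrices come, to leading order, from the four sides of the square. Their number and distribution are given by the Hankel matrices \eqref{hankel} and do not depend on the wave number. For unbounded complex wave numbers, weak clustering holds under the conditions of Theorem \ref{th:cluster}, and it can fail when the shift makes the preconditioner nearly singular. The following questions are not settled here.
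\begin{itemize}
\item For the unshifted preconditioner, does \eqref{H} imply eigenvalue clustering when both {\bf b1} and {\bf b2} fail? Does \eqref{H} alone imply $\{\A\}_n\sim_\lambda t_\alpha$?
\item What is the remainder in {\bf a3} for bounded data? The corner estimate in Lemma \ref{lem:X} suggests a power of $\log n$.
\item Is there a similar law for the singular values, and one of order $n^{d-1}$ in dimension $d\ge3$?
\end{itemize}

\end{document}
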